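# The Number of Colors Needed by Templates for the Maximum-impact Coloring Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-impact coloring problem asks for a proper coloring of a graph $G$ that makes as many edges of a second graph $H$ monochromatic as possible. Braga and Marenco generate cuts for this problem from small *templates*, by replacing colors with sets of colors and edges with cliques. We ask how many colors the templates need in order to approximate the integer hull. We answer this for $G$ edgeless and $H=K_n$, measuring the worst ratio between the relaxed and the true impact at a fixed value of the assignment variables. Two colors give ratio 2, by a known rounding theorem. We show that every fixed ratio strictly between 1 and 2 takes $2^{\Theta(n)}$ colors. Ratio $1+\varepsilon$ takes $\lambda^{(1+o(1))n}$ colors as $\lambda=\min\{n,\varepsilon^{-1/2}\}\to\infty$, and ratio 1 takes $(1-O(1/n))\,n!$ colors. For arbitrary $G$ and $H$ on $n$ vertices, $n2^n+O(\lambda)^n$ colors give an additive error of at most $\varepsilon$ in each impact variable.

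*Keywords:* coloring, integer programming, templates, strength of valid inequalities.

## 1 Introduction

When lectures are placed in classrooms, simultaneous lectures need different rooms, and lectures of one course should preferably share a room. Let $G=(V,E_G)$ record the conflicts, let $H=(V,E_H)$ record the preferences, and let $C$ be the set of rooms, or colors. The *maximum-impact coloring* problem [3] seeks a proper $C$-coloring of $G$ of largest *impact*, the number of monochromatic edges of $H$.

Several families of facets of the associated polytope were found in [3]. Braga and Marenco [4] traced many of them to two procedures, which replace a color by a set of colors and an edge of $G$ by a clique. Their separation algorithm applies these procedures to a pool of five *templates*, each involving at most three colors. It performs well on real instances, and new templates are easy to add. This leads to our question: *how many colors must the templates have if the resulting cuts are to reach a prescribed accuracy?*

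An inequality assigns to each color a column of coefficients, indexed by $V$. We call the number of distinct columns its *width*. Neither procedure increases the number of distinct nonzero columns. Hence templates with $k-1$ colors, on any number of vertices, only produce cuts of width at most $k$. We study the relaxation $\mathcal R_k$ given by all valid inequalities of width at most $k$.

Related relaxations appear in work on graphical models, where states are merged into two classes [13] or into coarse partitions [12]. Dey, Molinaro and Wang [6] study the analogous question for cuts of small support; cuts of small width may have full support. When $G$ is edgeless, our polytope describes the pairwise agreement probabilities attainable by couplings of given distributions. The rounding of Kleinberg and Tardos [10] (see also [1,9]) then shows that the partitioned inequalities of [3], which have width two, are accurate within a factor 2. That factor is best possible for those inequalities [1,2]. These lower bounds do not address stronger cuts, and we know of no earlier bounds on the width needed for a ratio below 2.

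Consider a *single course* with $n$ lectures, that is, $G$ edgeless and $H=K_n$. For a fractional assignment $x$ of colors to lectures, let $\mathcal I(x)$ and $\mathcal I_k(x)$ be the largest impact compatible with $x$ in the polytope and in $\mathcal R_k$, respectively. Let $\kappa(n,\alpha)$ be the least $k$ such that $\mathcal I_k(x)\le\alpha\,\mathcal I(x)$ for all $C$ and all $x$. Thus $\kappa(n,2)\le2$.

**Theorem 1.1** *For $0<\varepsilon<1$ put $\lambda=\min\{n,\varepsilon^{-1/2}\}$.*

(i) *For every fixed $\alpha\in(1,2)$, $\kappa(n,\alpha)=2^{\Theta(n)}$.*

(ii) *$\kappa(n,1+\varepsilon)\le(A\lambda)^n$ for an absolute constant $A$, and $\kappa(n,1+\varepsilon)=\lambda^{(1+o(1))n}$ as $\lambda\to\infty$.*

(iii) *For $n\ge3$, $\left(1-\frac{3}{2n}\right)n!\le\kappa(n,1)\le n!$.*

In particular, no finite pool of templates improves the worst-case ratio of the partitioned inequalities. For additive error, a single course is essentially the hardest instance.

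**Theorem 1.2** *Let $G$ and $H$ be arbitrary graphs on $n$ vertices with $E_G\cap E_H=\emptyset$, let $C$ be arbitrary, and let $\varepsilon,\lambda$ be as above. If $k\ge n2^n+(A\lambda)^n$, every point of $\mathcal R_k$ can be moved into the polytope by lowering each impact variable by at most $\varepsilon$. As $\lambda\to\infty$, a single course requires $k\ge\lambda^{(1-o(1))n}$ for this conclusion.*

Section 2 gives the formulation, and Section 3 proves the upper bounds. Sections 4, 5 and 6 prove the lower bounds in (i), (ii) and (iii), respectively. Section 7 lists some open questions.

## 2 Integer programming formulation

We use the model of [3]. The polytope $\mathcal P=\mathcal P_{\rm MIC}(G,H,C)$ is the convex hull of the binary points $(x,y)$ satisfying

$$\sum_{c\in C}x_{vc}=1\qquad(v\in V),\tag{1}$$

together with $x_{ic}+x_{jc}\le1$ for $ij\in E_G$ and $y_{ij}\le1\pm(x_{ic}-x_{jc})$ for $ij\in E_H$, for all $c\in C$. Lowering a $y$-variable towards zero keeps a point in $\mathcal P$. We take $V=[n]$. An *assignment* is an $x\ge0$ satisfying (1). We write $x_c=(x_{vc})_{v\in V}$, and $z(B)=\sum_{v\in B}z_v$ for $z\in\mathbb R^V$.

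**Definition 2.1** The *width* of $\pi x+\mu y\le\pi_0$ is the number of distinct columns $\pi_c=(\pi_{vc})_{v\in V}$, $c\in C$. The set $\mathcal R_k$ consists of the points $(x,y)$, with $x$ an assignment, that satisfy all inequalities of width at most $k$ valid for $\mathcal P$.

Adding multiples of (1) does not change the width. Procedure 1 of [4] replaces a column by copies of itself, and Procedure 2 repeats a row and appends zero columns. Conversely, a valid inequality of width $k$ is recovered, by copying columns, from its restriction to $k$ suitable colors. The inequalities whose columns are constant on a given partition of $C$ describe the preimage of a polytope under a linear map, so $\mathcal R_k$ is a polyhedron.

Define the *overlap* $o_{ij}=\sum_c\min\{x_{ic},x_{jc}\}$. The partitioned inequalities $y_{ij}\le\sum_{c\notin D}x_{ic}+\sum_{c\in D}x_{jc}$, for $D\subseteq C$, say that $y_{ij}\le o_{ij}$.

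If $G$ is edgeless, $(x,y)\in\mathcal P$ exactly when there is a random coloring $(X_v)$ with $\Pr[X_v=c]=x_{vc}$ and $0\le y_{ij}\le\Pr[X_i=X_j]$. For every assignment there is such a coloring with $\Pr[X_i=X_j]\ge o_{ij}/(2-o_{ij})$ for all pairs [1, Theorem 2]. This gives $\kappa(n,2)\le2$.

**Lemma 2.2** *Let $G$ be edgeless, $x$ an assignment, and $y\ge0$. Suppose that for every $h:C\to[k]$ there are random labels $(Y_v)$ with $\Pr[Y_v=b]=\sum_{c\in h^{-1}(b)}x_{vc}$ and $\Pr[Y_i=Y_j]\ge y_{ij}$. Then $(x,y)\in\mathcal R_k$.*

**Proof.** Given a valid inequality of width at most $k$, let $h$ label each color by its column. Replacing each label by one color carrying it gives a point $(x',y)\in\mathcal P$. The left-hand side takes the same value at $(x',y)$ and at $(x,y)$. ∎

We also use *maximal coupling*: if the law of $X$ is at total variation distance $d$ from $\nu$, one can add a variable $X'$ of law $\nu$ with $\Pr[X'\ne X]=d$. Entropy $\mathbf H$ and mutual information $\mathbf I$ are in natural units [5]. Hoeffding's inequality is used both with and without replacement [8].

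## 3 Upper bounds

The upper bounds replace the columns of a violated inequality by columns taken from a small set. The first lemma says which replacements are allowed.

Fix a valid inequality $\pi x+\mu y\le\pi_0$, and assume $|C|\ge n$. For each nonempty $B\subseteq V$, choose $n$ *leading* colors with the largest values of $\pi_c(B)$, and let $f(B)$ be the least of these values. Let $C_0$ be the set of all chosen colors, so $|C_0|\le n2^n$. Put

$$Q=\{z\in\mathbb R^V: z(B)\le f(B)\text{ for all nonempty }B\subseteq V\}.$$

**Lemma 3.1** *The columns of colors outside $C_0$ lie in $Q$, and replacing them by arbitrary points of $Q$ preserves validity. If $G$ is edgeless, the same holds for every $C$ with $C_0=\emptyset$ and $f(B)=\max_c\pi_c(B)$.*

**Proof.** Membership in $Q$ is immediate. Take an integer point of $\mathcal P$. One at a time, give each color class $B$ whose color is outside $C_0$ a leading color for $B$ not used by any other class. There are at most $n-1$ other classes, so this is possible. The coloring stays proper and $y$ stays feasible. The original left-hand side at the new point is at least the modified left-hand side at the old point. If $G$ is edgeless, classes may merge, so each class can take a color attaining $f(B)$. ∎

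**Theorem 3.2** *$\mathcal R_k=\mathcal P$ for $k\ge n!+n2^n$, and for $k\ge n!$ if $G$ is edgeless.*

**Proof.** We may assume $|C|>k$. At each vertex of $Q$, choose $n$ tight constraints with linearly independent incidence vectors. Together with $0$, these vectors span a simplex of volume at least $1/n!$, contained in the unit cube and in the normal cone of the vertex. Distinct normal cones have disjoint interiors, so $Q$ has at most $n!$ vertices.

Now let $x$ be an assignment and let $(x,y)$ violate a valid inequality. Replace each $\pi_c$, $c\notin C_0$, by a vertex of $Q$ maximizing $z\cdot x_c$; one exists because $x_c\ge0$. The new inequality is valid, is still violated, and has width at most $|C_0|+n!$. ∎

To approximate, we use a theorem of Naszódi, Nazarov and Ryabogin [11]. Applied in the affine hull of $K$, it gives the following.

**Lemma 3.3** [11] *There is a constant $A_0$ with the following property. If $K\subseteq\mathbb R^n$ is compact and convex with centroid $\bar z$, and $0<\zeta<1/2$, then some set of at most $(A_0/\sqrt\zeta)^n$ points of $K$ has a convex hull containing $(1-\zeta)K+\zeta\bar z$.*

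**Proof of the upper bound in Theorem 1.2.** By Theorem 3.2 we may assume $\lambda=\varepsilon^{-1/2}$ and $|C|\ge n$. Let $(x,y)\in\mathcal R_k$ and $y^-_{ij}=\max\{0,y_{ij}-\varepsilon\}$. Suppose that $(x,y^-)$ violates a valid inequality. Set $\mu_{ij}=0$ whenever $\mu_{ij}<0$ or $y^-_{ij}=0$; the inequality remains valid and violated. With $d_v=\sum_j\mu_{vj}$, the point $(x,y)$ now violates it by more than $\frac\varepsilon2\sum_vd_v$.

Raise each entry $\pi_{vc}$ to at least $f(\{v\})-d_v$. This preserves validity. Indeed, a vertex using a raised entry can move to a leading color for $\{v\}$ that no other vertex uses, gaining at least $d_v$ in the $x$-terms and losing at most $d_v$ in the $y$-terms.

Apply Lemma 3.1 to the resulting inequality, and let $K$ be the convex hull of the columns outside $C_0$. On $K$, coordinate $v$ lies in $[f(\{v\})-d_v,\,f(\{v\})]$. By Lemma 3.3 with $\zeta=\varepsilon/2$, each such $\pi_c$ can be replaced by one of $(A_0/\sqrt\zeta)^n$ points $z\in K\subseteq Q$ with

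$$z\cdot x_c\ge\pi_c\cdot x_c-\tfrac\varepsilon2\textstyle\sum_vd_vx_{vc}.$$

The total loss is at most $\frac\varepsilon2\sum_vd_v$. For $A\ge\sqrt2A_0$ we obtain a valid inequality of width at most $k$ violated by $(x,y)$, a contradiction. ∎

A multiplicative bound needs more care, since $\mathcal I(x)$ can be very small.

**Theorem 3.4** *For $n\ge2$ and $0<\varepsilon<1$, $\kappa(n,1+\varepsilon)\le(A\lambda)^n$.*

**Proof.** By Theorem 3.2 we may assume $\varepsilon\ge n^{-2}$. Fix $x$ and put $\zeta=\varepsilon/5$. Linear programming duality gives a valid inequality $\sum y_{ij}\le b+ax$ whose right-hand side at $x$ is $\mathcal I(x)$. Using (1), arrange that $a\ge0$ and that each vertex has a *free* color, with coefficient zero. Then $0\le b\le\binom n2$.

Suppose that a column has $N$ entries at most $t$. Give those vertices that color, and all others their free colors. This yields $\binom N2\le b+Nt$, so

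$$N\le2t+1+\sqrt{2b}.\tag{2}$$

Obtain $a'\le a$ by lowering entries at most $\zeta$ to $0$ and entries above $n$ to $n$. We claim that

$$(1-2\zeta)\textstyle\sum y_{ij}\le b+a'x\tag{3}$$

is valid. Take a coloring of impact $I$ in which $r$ vertices use entries above $n$. Move these vertices, and all vertices alone in their class, to their free colors. The impact remains at least $I-nr$. At most $2I$ vertices were not moved, and each has $a_{vc}\le a'_{vc}+\zeta$. The original inequality, applied to the new coloring, gives (3) for the old one.

Put $\theta=\max\{\zeta,b/n\}$. The *pattern* of a color $c$ records, for each $v$, whether $a_{vc}\le\theta$, and the number $j_v$ of integers $j\ge1$ with $n2^{-j}\ge\max\{a_{vc},\theta\}$. If $a_{vc}\le\theta$ then $a'_{vc}\le b/n$. Otherwise $n2^{-j_v-1}<a'_{vc}\le n2^{-j_v}$. Hence colors $c,d$ with the same pattern satisfy

$$a'_{vd}\le2a'_{vc}+b/n\qquad(v\in V).\tag{4}$$

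Let $J=\lfloor\log_2(n/\theta)\rfloor$. Then $J\le\log_2(5n^3)\le3n$. Also $b\le n^22^{-J}$, so $J\sqrt{2b}\le2n$. Summing (2) over $t=n2^{-j}$, $1\le j\le J$, gives $\sum_vj_v\le7n$. There are therefore at most $2^n\binom{8n}n\le2^{9n}$ patterns.

For each pattern, apply Lemma 3.3 to the convex hull of its columns $a'_c$. By (4), the centroid is at most $2a'_c+b/n$ in each coordinate. So $a'_c$ can be replaced by one of the selected points $z$ with

$$z\cdot x_c\le(1+\zeta)\,a'_c\cdot x_c+\zeta\,\tfrac bn\textstyle\sum_vx_{vc}.$$

By Lemma 3.1, (3) remains valid. Its width is now at most $k=\lfloor(2^9A_0/\sqrt\zeta)^n\rfloor$, and its right-hand side at $x$ is at most $(1+\zeta)\mathcal I(x)$. Thus $\mathcal I_k(x)\le\frac{1+\zeta}{1-2\zeta}\mathcal I(x)\le(1+\varepsilon)\mathcal I(x)$. ∎

## 4 Ratios below two

From now on the instance is a single course. In this section each lecture receives a random list of colors. Random lists, and the constant $p/(2-p)$ below, come from the lower bound for correlated sampling in [2]. We choose the number of colors so that the lists admit no good coloring, while small sets of lectures can be coupled almost perfectly. We then show that an inequality of small width can single out only a small set of lectures.

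**Theorem 4.1** *For every $\alpha\in(1,2)$ there is $\beta>0$ such that $\kappa(n,\alpha)>2^{\beta n}$ for all large $n$.*

**Proof.** Choose an integer $q\ge2$ and $\eta\in(0,1/2)$ such that, with $p=1/q$,

$$p-4\eta>\alpha\left(\frac p{2-p}+2\eta\right).$$

Choose $r$ with $(1-p)^r\le\eta$. Put $t=\lfloor\eta^2n/(r\ln q)\rfloor$ and $N=n^2q^t$. For each $c\in C=[N]$, form $A_c\subseteq V$ by including each vertex independently with probability $p$. With probability tending to one:

(a) for all $S\subseteq T\subseteq V$ with $|T|\le t$, the fraction of colors with $A_c\cap T=S$ lies in $(1\pm\eta)\,p^{|S|}(1-p)^{|T\setminus S|}$;

(b) for $j\le r$, the sets of any $j$ distinct colors cover at most $(1-(1-p)^j+\eta)n$ vertices.

Indeed, (a) concerns at most $3^n$ binomial variables of mean at least $n^2$, so Chernoff's bound applies. Property (b) fails with probability at most $rN^re^{-2\eta^2n}\le rn^{2r}e^{-\eta^2n}$. Fix such sets, and let row $v$ of $x$ be uniform on the list $\{c:v\in A_c\}$.

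*The true impact.* Let $b_1n\ge b_2n\ge\cdots$ be the class sizes of a coloring from the lists, and let $w_j=p(1-p)^{j-1}$. By (b) and the choice of $r$, every partial sum of $(b_j)$ exceeds that of $(w_j)$ by at most $\eta$. Summing by parts twice,

$$\sum b_j^2\le\sum b_jw_j+\eta\le\sum w_j^2+2\eta=\frac p{2-p}+2\eta.$$

The impact is at most $\binom n2\sum b_j^2$, so $\mathcal I(x)\le\binom n2\left(\frac p{2-p}+2\eta\right)$.

*The relaxation.* Let $\ln k<tp\eta^2-1$ and fix $h:C\to[k]$. Let $Z$ be a uniform color, $Y=h(Z)$, and $\xi_v=\mathbf 1[v\in A_Z]$. The label law required at $v$ is the law of $Y$ given $\xi_v=1$. Call $v$ *exceptional* if this law is at total variation distance more than $\eta$ from the law of $Y$.

By Pinsker's inequality and (a), an exceptional vertex has $\mathbf I(\xi_v;Y)\ge\frac p2\cdot2\eta^2$. For any set $T$ of $t$ vertices,

$$\sum_{v\in T}\mathbf I(\xi_v;Y)\le\mathbf H(Y)+\Big(\sum_{v\in T}\mathbf H(\xi_v)-\mathbf H(\xi_T)\Big)\le\ln k+\ln(1+\eta).$$

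Here the bracket is at most the relative entropy of $\xi_T$ with respect to any product law, and we used (a). Hence there are fewer than $t$ exceptional vertices. Let $T$ be the set of them.

Draw $\omega:T\to[q]$ uniformly. For each $b\in[q]$, draw $Z_b$ uniformly among the colors with $A_c\cap T=\omega^{-1}(b)$. Label $v\in T$ by $h(Z_{\omega(v)})$, and every other vertex by $h(Z_1)$. Any two labels agree with probability at least $p$.

By (a), $\Pr[Z_b=c]\ge1/((1+\eta)N)$ for all $b$ and $c$. So the law of $Z_1$ is within $\eta$ of uniform. For $v\in T\cap A_c$ we also have

$$\Pr[Z_{\omega(v)}=c]=\sum_b\Pr[Z_b=c]\ge\frac{1-\eta}{1+\eta}\,x_{vc}.$$

Every label is therefore within $2\eta$ of its required law. After correcting the labels by maximal coupling, all pairs agree with probability at least $p-4\eta$. Lemma 2.2 gives $\mathcal I_k(x)\ge\binom n2(p-4\eta)>\alpha\,\mathcal I(x)$. ∎

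Together with Theorem 3.4, this proves Theorem 1.1(i). The bound on the true impact holds for every coloring from the lists. So the gap already occurs for the unweighted objective of [3], on a face obtained by fixing assignment variables to zero.

## 5 Ratios close to one

**Theorem 5.1** *For every integer $s\ge8$ there is $\gamma>0$ such that the following holds for all large $n$. For each integer $L$ with $37\le L\le n/\ln^3n$, there are a color set and an assignment $x$ with*

$$\mathcal I_k(x)\ge\mathcal I(x)+\gamma n^2/L^2\qquad\text{for all }k<(L/36)^{(1-7/s)n}.$$

To deduce the lower bounds in Theorems 1.1(ii) and 1.2, take $L=\lfloor\min\{\sqrt{\gamma/\varepsilon},\,n/\ln^3n\}\rfloor$. The gap then exceeds $\varepsilon\binom n2\ge\varepsilon\,\mathcal I(x)$. Moreover $\ln L\ge(1-o(1))\ln\lambda$ as $\lambda\to\infty$, and $s$ is arbitrary.

The assignment will be a mixture of two kinds of *modes*. Cell modes cause a small loss of impact, which an inequality can detect only if, at almost every vertex, it estimates many overlaps accurately. Order modes make this accuracy cost about $\ln L$ units of entropy per vertex. Throughout the section, $s$ is fixed and asymptotic estimates are uniform in $L$.

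### 5.1 The construction

We identify binary words with their supports.

**Lemma 5.2** *There is $\delta\in(0,1/2)$, depending only on $s$, such that for all large $m$ some binary linear code $\mathcal K$ of length $m$ has these properties:*

(K1) *any two coordinates of a uniform word are independent and uniform;*

(K2) *every word has at most $(1-\delta)m$ elements;*

(K3) *for all but an $o(1)$ fraction of the sets $Z\subseteq[m]$ of size $\lceil m/(2s)\rceil$, some word contains $[m]\setminus Z$.*

**Proof.** Let $\mathcal K$ be the kernel of a uniform $r\times m$ binary matrix $M$, where $r=\lfloor m/(4s)\rfloor$. Property (K1) fails only if the row space contains a vector of weight one or two, which has probability at most $m^22^{r-m}$. Each nonzero vector lies in $\mathcal K$ with probability $2^{-r}$. So (K2) holds with probability $1-o(1)$ if the binary entropy of $\delta$, in bits, is less than $1/(4s)$.

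The columns indexed by $Z$ fail to span $\mathbb F_2^r$ with probability at most $2^{r-|Z|}=o(1)$. When they span, some $z$ supported on $Z$ has $Mz=M\mathbf 1$, and $\mathbf 1+z$ is the required word. Markov's inequality gives (K3). ∎

Define the constants

$$\tau=\frac\delta{24s},\qquad\gamma_0=\frac\delta{4(48s^5+2/\tau)},\qquad\eta=\frac{\gamma_0}3,$$

and put $D=2sL$, $m=\lfloor\eta n/D\rfloor$, $\rho=m/n$ and $\Lambda=n^6$. For large $n$ we have $m\ge\ln^2n$.

Split $V$ into $\binom s2$ parts of nearly equal size, indexed by the pairs in $[s]$. For $a\in[s]$, let $V_a$ be the union of the parts whose index contains $a$. Every vertex lies in exactly two of these sets, $|V_a|=(2/s+o(1))n$, and $|V_a\cap V_b|\ge n/s^2$.

Choose $\Lambda$ independent uniform injections $[m]\to V$. Call their images $W_1,\dots,W_\Lambda$ *cells*, and use the injections to transport $\mathcal K$ to each cell. With probability tending to one:

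(W1) $|W_\ell\cap V_a|\ge m/s$ and $|W_\ell\cap W_{\ell'}|\le m/(6s)$, for all $a$ and all $\ell\ne\ell'$.

(W2) Every pair of vertices lies in at most $2\rho^2\Lambda$ cells.

(W3) Let $i\ne j$, let $T\subseteq V$ have size at most $(1-1/s)n$, and let $U\subseteq V\setminus\{i,j\}$ have size at most $D$. At most $3\eta\rho^2\Lambda$ cells $W$ contain $i$ and $j$ and either meet $U$ or have no word containing $W\cap T$.

Property (W1) consists of $n^{O(1)}$ events, each failing with probability $e^{-\Omega(m)}$.

For (W2) and (W3), a cell $W$ contains $i$ and $j$ with probability at most $\rho^2$. Given that it does, it meets $U$ with probability at most $D\rho\le\eta$, and $|W\setminus T|\ge m/(2s)$ with probability $1-o(1)$. Given the set $W$, the preimage of $W\setminus T$ is a uniform subset of $[m]$ of its size, so (K3) applies. A cell is thus counted in (W3) with probability at most $2\eta\rho^2$. By Hoeffding's inequality, each of the at most $n^24^n$ conditions in (W3), and each condition in (W2), fails with probability at most $e^{-2\eta^2\rho^4\Lambda}\le e^{-2\eta^2n^2}$.

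Fix such cells. Let $x$ be the weighted average of the following assignments, which use pairwise disjoint sets of colors.

- **Cell mode $\ell$**, of weight $(1-\eta)/\Lambda$. All vertices outside $W_\ell$ take one color, the *anchor* of the mode. A vertex $v\in W_\ell$ takes the color $(\ell,w)$, where $w$ is uniform among the words of the cell that contain $v$.
- **Order mode $a$**, of weight $\eta/s$. All vertices of $V_a$ take one color, the *anchor* of the mode. A vertex $v\notin V_a$ draws $u$ uniformly from $[L]^V$. It takes the color $(a,u)$ with probability $u_v/L$, and otherwise a color used by no other vertex.

The overlap $o_{ij}$ is the weighted average of the overlaps in the modes. Two vertices of $W_\ell$ have overlap $1/2$ in cell mode $\ell$, by (K1). Two vertices outside $V_a$ have overlap $\mathbb E\min\{u_i,u_j\}/L$ in order mode $a$. In all other cases the overlap is $1$ if both vertices take the anchor, and $0$ otherwise.

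### 5.2 The true impact

**Lemma 5.3** $\mathcal I(x)\le\sum_{i<j}o_{ij}-\gamma_0m^2$.

**Proof.** Take a random coloring with marginals $x$, and let $\Delta$ be $\sum o_{ij}$ minus its expected impact. For a color $c$, let $A_c$ be the support of $x_c$ and let $B_c\subseteq A_c$ be its random class.

Call a color $(\ell,w)$ *regular* if $w$ has at least $m/(3s)$ vertices in every $V_a$. By (W1), (K1) and Chebyshev's inequality, at most a fraction $9s^2/m$ of the words of a cell are not regular. Each word has total mass at most $2m/|\mathcal K|$ in its mode. So the expected number of vertices with regular colors is at least

$$(1-\eta)(m-18s^2)\ge(1-\delta/4)m.\tag{5}$$

By (W1), the support of a regular color has at least $m/(6s)$ vertices in the support of each anchor other than that of its own mode.

Each color contributes $\sum_{i<j}\big(\min\{x_{ic},x_{jc}\}-\Pr[i,j\in B_c]\big)\ge0$ to $\Delta$. If $x_c$ is constant on $A_c$, this contribution equals $\frac12\mathbb E\big[|B_c|\,|A_c\setminus B_c|\big]$. Hence

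$$\sum_{c\text{ anchor or regular}}\mathbb E\big[|B_c|\,|A_c\setminus B_c|\big]\le2\Delta.\tag{6}$$

We first show that some anchor class is nearly complete. Let $c^*$ be an anchor minimizing $|A_c\setminus B_c|$, and let $z$ be this minimum; both are random. Any two anchor supports share at least $n/s^2$ vertices. So every other anchor has $|A_c\setminus B_c|\ge n/(2s^2)$, and (6) gives

$$\mathbb E\sum_{\text{anchors }c\ne c^*}\frac{|B_c|}{|A_c|}\le\frac{4s^4\Delta}{n^2}.$$

The same sum over all anchors has expectation $1$, the total weight of the modes. Therefore $\mathbb E\big[z/|A_{c^*}|\big]\le4s^4\Delta/n^2$, and so $\mathbb Ez\le4s^4\Delta/m$.

Call a regular class *full* if $|A_c\setminus B_c|\le\tau m$. We count the vertices in three kinds of regular classes.

- Classes that are not full contain at most $2\Delta/(\tau m)$ vertices in expectation, by (6).
- A full class from a mode other than that of $c^*$ has at most $m$ vertices, and at least $m/(12s)$ of them lie in $A_{c^*}\setminus B_{c^*}$. These classes contain at most $12sz$ vertices altogether.
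- Full classes from the mode of $c^*$ lie in one cell and have at least $m/(12s)$ vertices each, so there are at most $12s$ of them. The symmetric difference of their supports is a word, and it differs from their union in at most $12s\tau m=\delta m/2$ vertices. By (K2), they contain at most $(1-\delta/2)m$ vertices.

Comparing with (5) gives $\delta m/4\le(48s^5+2/\tau)\Delta/m$, that is, $\Delta\ge\gamma_0m^2$. ∎

### 5.3 The relaxation

**Lemma 5.4** *If $k<(L/36)^{(1-7/s)n}$ and $y_{ij}=\max\{0,\,o_{ij}-3\eta\rho^2\}$, then $(x,y)\in\mathcal R_k$.*

**Proof.** Fix $h:C\to[k]$. To construct the labels required by Lemma 2.2, we draw a mode according to the weights and couple the vertices within it. Vertices taking the anchor receive its label.

*Order modes.* In mode $a$, draw $u$ uniformly, and put $Y=h(a,u)$ and $\bar u=\mathbb E[u\mid Y]$. Draw $\theta$ uniformly from $[0,L]$. A vertex $v\notin V_a$ receives $Y$ if $\theta<\bar u_v$, and the label of its private color otherwise. This is the correct law, since $\mathbb E\big[\bar u_v\mathbf 1[Y=b]\big]=\mathbb E\big[u_v\mathbf 1[Y=b]\big]$.

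Two vertices $i,j\notin V_a$ agree with probability at least $\mathbb E\min\{\bar u_i,\bar u_j\}/L$. This exceeds their overlap in the mode by

$$g^a_{ij}=\frac{\mathbb E|u_i-u_j|-\mathbb E|\bar u_i-\bar u_j|}{2L}.$$

Let $\sigma=1$ if $\bar u_j<\bar u_i$, and $\sigma=-1$ otherwise. Then $\mathbb E|\bar u_i-\bar u_j|=\mathbb E[\sigma(u_i-u_j)]$, so

$$g^a_{ij}\ge\Pr[\sigma(u_i-u_j)<0]/L\ge0.$$

Let $\Gamma$ be the graph of the pairs $ij$ such that $g^a_{ij}\le L^{-2}$ for every $a$ with $i,j\notin V_a$. For such a pair and such an $a$, since $\Pr[u_i=u_j]=1/L$,

$$\Pr\big[\mathbf 1[u_j<u_i]\ne\mathbf 1[\bar u_j<\bar u_i]\big]\le2/L.\tag{7}$$

*The graph $\Gamma$ has many vertices of low degree.* Let $T$ be the set of vertices of degree more than $D$ in $\Gamma$. We claim that $|T|\le(1-1/s)n$.

Fix $a$ and an ordering of $V$. Call $v\notin V_a$ *informative* if it has at least $L$ earlier $\Gamma$-neighbors outside $V_a$. For such a $v$, choose $L$ of these neighbors. Let $K$ count the chosen $j$ with $u_j<u_v$, and let $\hat K$ count those with $\bar u_j<\bar u_v$. Then $\hat K$ is a function of $Y$, and $\mathbb E|K-\hat K|\le2$ by (7). Gibbs' inequality with the law $2^{-|z|}/3$ on $\mathbb Z$ gives

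$$\mathbf H(K\mid Y)\le\mathbf H(K-\hat K)\le\ln12.$$

Let $u_{<v}$ denote the earlier coordinates. Two independent values of $u_v$ that differ by $d$ give the same $K$ with probability $(1-d/L)^L\le e^{-d}$ over $u_{<v}$. So two independent values give the same $K$ with probability at most $\frac1L\big(1+2\sum_{d\ge1}e^{-d}\big)\le3/L$. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives $\mathbf H(K\mid u_{<v})\ge\ln(L/3)$. It follows that

$$\mathbf I(Y;u_v\mid u_{<v})\ge\mathbf I(Y;K\mid u_{<v})\ge\ln(L/36).$$

These terms sum over $v$ to at most $\mathbf H(Y)\le\ln k$, by the chain rule. Hence fewer than $(1-7/s)n$ vertices are informative.

Now choose $a$ and the ordering uniformly, and let $v\in T$. Two of the sets $V_a$ contain $v$, and at most three contain more than half of its neighbors. For every other $a$, the vertex $v$ has more than $sL$ neighbors outside $V_a$, so it is informative with probability at least $1-1/s$. Some choice therefore has at least $(1-6/s)|T|$ informative vertices. This proves the claim.

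*Cell modes.* For $v\notin T$, call a $\Gamma$-neighbor $j$ a *parent* of $v$ if $j\in T$ or $j<v$. Each $v\notin T$ has at most $D$ parents. Each edge of $\Gamma$ not inside $T$ joins a vertex to one of its parents. We color a cell $W$ as follows, and then apply $h$.

Suppose some word $e$ contains $W\cap T$. Draw a uniform word $w$, and give each $v\in W\cap T$ the one of $w$ and $w+e$ that contains it. These colors have the correct laws, and any two agree with probability $1/2$ by (K1). If there is no such $e$, color $W\cap T$ independently.

Next treat the vertices of $W\setminus T$ in increasing order. Couple each one maximally with one of its parents in $W$, or color it independently if it has none. It agrees with the chosen parent with probability $1/2$.

*Agreement probabilities.* A pair can fall short of its overlap only in a cell mode whose cell contains it, and then by at most $1/2$.

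Let $ij\in\Gamma$. If $i,j\in T$, put $U=\emptyset$. Otherwise we may assume that $j$ is a parent of $i$, and we let $U$ be the set of other parents of $i$. The pair attains its overlap in every cell not counted in (W3). So its total shortfall is at most $3\eta\rho^2$.

Let $ij\notin\Gamma$. By (W2), the shortfall is at most $\rho^2$. Some order mode contributes a surplus of at least $\eta/(sL^2)\ge\rho^2$, which compensates for it. ∎

**Proof of Theorem 5.1.** By Lemmas 5.3 and 5.4,

$$\mathcal I_k(x)-\mathcal I(x)\ge\gamma_0m^2-3\eta\rho^2\tbinom n2\ge\gamma_0m^2/2.$$

Since $m\ge\eta n/(4sL)$, we may take $\gamma=\gamma_0\eta^2/(32s^2)$. ∎

## 6 A family of wide facets

It remains to prove the lower bound in Theorem 1.1(iii). Let $n\ge3$. Define $g(V\setminus\{1\})=1$, $g(\{1\})=-1$, and $g(B)=0$ for all other $B\subseteq V$. Put $f(B)=g(B)-\binom{|B|}2$.

**Definition 6.1** Let $C$ be the set of orderings of $V$. For $\sigma\in C$ and $v\in V$, let $S$ be the set of predecessors of $v$ in $\sigma$, and put $\pi_{v\sigma}=f(S\cup\{v\})-f(S)$. We define

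$$\sum_{i<j}y_{ij}+\sum_{v\in V}\sum_{\sigma\in C}\pi_{v\sigma}x_{v\sigma}\le0\tag{8}$$

to be the *ordering inequality*.

For $n=3$, keeping one color per column turns (8) into $y_{12}+y_{13}+y_{23}\le1+2(x_{1a}+x_{2b}+x_{3c})$. This expresses the three-variable example in the introduction of [1].

**Theorem 6.2** *The ordering inequality defines a facet of $\mathcal P$ and has width $\left(1-\frac3{2n}\right)n!$.*

**Proof.** *Width.* If vertex $1$ is neither first nor last, the entries of $-\pi_\sigma$, read along $\sigma$, are $0,1,\dots,n-1$. This gives $(n-2)(n-1)!$ columns. If $1$ is first, the column equals that of the ordering with the first two vertices exchanged. If $1$ is last, the final three entries become $n-3,n-3,n$, which gives $(n-1)!/2$ further columns.

*Validity.* For distinct $i,j\notin S$, write

$$\partial f(S;i,j)=f(S\cup\{i,j\})+f(S)-f(S\cup\{i\})-f(S\cup\{j\}).$$

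Then $\partial f=\partial g-1$. A positive term occurs in $\partial g$ only if $S=\emptyset$ and $1\in\{i,j\}$, or if $S\cup\{i,j\}=V\setminus\{1\}$. In both cases $\partial g=1$. So $f$ is submodular, and for every pair $ij$ some $S$ has $\partial f(S;i,j)=0$.

By Edmonds' greedy theorem [7], $\pi_\sigma(B)\le f(B)$ for all $B$, with equality on the prefixes of $\sigma$. Call $\sigma$ *tight on $B$* when equality holds. At an integer point, the left-hand side of (8) is at most the sum of $g$ over the color classes. This sum is $-1$ if $\{1\}$ is one of at least three classes, and $0$ otherwise. Call the partitions with sum $0$ *tight*.

*Facetness.* The affine hull of $\mathcal P$ is given by (1), and (8) is strict at some point of $\mathcal P$. Suppose that $\pi'x+\mu'y=\pi'_0$ holds on the face defined by (8).

Let $\emptyset\ne B\ne V$. Give $V\setminus B$ an ordering having it as a prefix, and give $B$ any ordering $\sigma$ tight on $B$. The two colors differ, because $f(B)+f(V\setminus B)>f(V)$. With $y$ maximal, this is a point of the face. Hence $\pi'_\sigma(B)$ has the same value $f'(B)$ for all $\sigma$ tight on $B$. Monochromatic colorings give the same conclusion for $B=V$. Set $f'(\emptyset)=0$.

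Put $g'(B)=f'(B)+\sum_{ij\subseteq B}\mu'_{ij}$. Coloring each block by an ordering having it as a prefix shows that $g'$ sums to $\pi'_0$ over every tight partition. By adding multiples of (1), we may assume that $\pi_0'=0$ and that $g'(\{v\})=0$ for $v\ne1$.

For $\emptyset\ne B\subsetneq V\setminus\{1\}$, consider the partition $\{B,V\setminus B\}$ and the one obtained by splitting $B$ into singletons. Both are tight, so $g'(V\setminus B)=g'(B)=0$. Also $g'(V)=0$ and $g'(\{1\})=-g'(V\setminus\{1\})$. Thus $g'$ is a multiple of $g$. After subtracting that multiple of (8), we have $g'=0$.

For a pair $ij$, take $S$ with $\partial f(S;i,j)=0$. An ordering beginning with $S,i,j$ is tight on $S$, $S\cup\{i\}$ and $S\cup\{i,j\}$, and hence also on $S\cup\{j\}$. So $0=\partial f'(S;i,j)=-\mu'_{ij}$. It follows that $f'=0$. Each $\pi'_\sigma$ then vanishes on all prefixes of $\sigma$, so $\pi'=0$. The original equation is therefore a combination of (1) and (8). ∎

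All inequalities defining this facet have the same width. Let $k$ be smaller than this width, and let $(x,y)$ lie in the relative interior of the facet. The finitely many nontrivial inequalities describing $\mathcal R_k$ are strict at this point, so $y$ can be increased within $\mathcal R_k$. On the other hand, (8) shows that $\sum y_{ij}=\mathcal I(x)$. Hence $\mathcal I_k(x)>\mathcal I(x)$. Together with Theorem 3.2, this proves Theorem 1.1(iii).

## 7 Conclusions

For a single course, the worst-case accuracy of template-based cuts stays at the factor 2 of the partitioned inequalities until the templates have exponentially many colors. For small errors, the number of colors needed behaves like $\varepsilon^{-n/2}$, and it levels off near $n!$. Our hard instances use a large course and exponentially many rooms, so they do not conflict with the experiments in [4]. The ratio we study compares $\mathcal R_k$ and $\mathcal P$ at a fixed assignment; it is not the gap at the root of a branch and cut tree.

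We have not determined the growth rate of $\kappa(n,\alpha)^{1/n}$ for a fixed $\alpha$, or the exact value of $\kappa(n,1)$ for $n\ge4$. It is also open whether the multiplicative bound of Theorem 3.4 extends to arbitrary $H$ when $G$ is edgeless. Finally, it would be useful to know the width needed when $G$ is an interval graph and all courses have bounded size.
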